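\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\D}{\mathbb D}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\sU}{\mathscr U}
\newcommand{\sY}{\mathscr Y}
\newcommand{\sZ}{\mathscr Z}
\newcommand{\sC}{\mathscr C}
\newcommand{\sF}{\mathscr F}
\newcommand{\sO}{\mathscr O}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\al}{\alpha}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Diffusive input delay at the boundary]{Stochastic systems with a diffusive input delay at the boundary: well-posedness without admissibility of the control operator}
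\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study linear stochastic systems with bounded multiplicative noise, an unbounded observation, and a boundary input subject to a possibly random delay. For fixed delays, Hadd and Lahbiri proved well-posedness when the underlying deterministic system is regular. We remove the regularity assumption and obtain continuous paths. Our main result is that admissibility of the control operator, which is necessary for a fixed point delay, can also be dropped when the delay is a nondegenerate reflected diffusion in a compact subinterval of $(0,\infty)$. For non-anticipating controls, mean-square well-posedness then follows from admissibility of the observation operator and an estimate for the Dirichlet operators on the real half-line. These conditions are also necessary when the delay measure is scalar and has an atom. With such a delay and $L^2$ controls, the Neumann wave equation is well-posed in the energy space, the Dirichlet heat equation is well-posed in $L^2$, and the Dirichlet Schr\"odinger equation gains exactly half a derivative over $H^{-1}$.
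\end{abstract}

\maketitle

\section{Introduction}

Linear systems with unbounded control and observation operators are usually studied within the Salamon--Weiss class \cite{Sal,TW,Wei}. L\"u \cite{Lu} carried this class over to It\^o equations with bounded multiplicative noise, and Lahbiri and Hadd \cite{LH} represented the output of such equations by Yosida extensions. Hadd and Lahbiri \cite{HL} then added a delay in the boundary input. We consider their system with an additional lag $\tau(t)$, which may be random:
\begin{equation}\label{sys}
\begin{cases}
dX(t)=A_mX(t)\,dt+MX(t)\,dW(t),\quad X(0)=\xi,& t>0,\\
GX(t)=\displaystyle\int_{-r}^0d\nu(\theta)\,U(t-\tau(t)+\theta),& t>0,\\
U(t)=\varphi(t),& -\bar r\le t\le0,\\
Y(t)=\sC X(t),& t>0.
\end{cases}
\end{equation}
The spaces $\sZ\hookrightarrow H$, $\sU$ and $\sY$ are separable complex Hilbert spaces. We assume that $A_m\in\cL(\sZ,H)$, $M\in\cL(H)$, $\sC\in\cL(\sZ,\sY)$, that $G\in\cL(\sZ,\sU)$ is onto, and that $A:=A_m|_{\ker G}$ generates a $C_0$-semigroup $T$ on $H$. The $\cL(\sU)$-valued measure $\nu$ on $[-r,0]$ has bounded variation, $\tau$ takes values in $[0,r_1]$, and $\bar r=r+r_1$. We write $\D_\la v$ for the solution of the stationary problem $A_mx=\la x$, $Gx=v$. We write $B$ for the associated control operator and put $C=\sC|_{D(A)}$.

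The main theorem of \cite{HL}, Theorem 3.3 there, concerns $\tau=0$. It gives a mean-square continuous solution if $B$ is admissible, and an $L^2$ estimate of the output if $(A,B,C)$ is regular. Admissibility of $B$ is also assumed in \cite{Lu,LH}. It excludes basic problems with $L^2$ boundary data, such as the Dirichlet heat equation in $L^2$ and the multidimensional Neumann wave equation in the energy space \cite{LT}.

Theorem \ref{main} improves that result in two ways. First, it is enough that $(A,B,C)$ be well-posed. This holds for $\tau=0$ and for every random lag satisfying the occupation bound \eqref{occ}, and the solution then has continuous paths and obeys a maximal inequality. This part uses standard tools. For a fixed point delay its hypothesis is necessary.

The second improvement is the main one. Suppose that $\tau$ is \emph{diffusive}, that is, a nondegenerate reflected diffusion in $[r_0,r_1]$ with $r_0>0$ (Definition \ref{diffusive}). The control, including its history, may depend on the past of $\tau$ but may not anticipate it. We prove that \eqref{sys} is well-posed in mean square if $C$ is admissible and, for some $K$, all large \emph{real} $\la$ and all $v\in\sU$,
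\begin{equation}\label{E}\tag{E}
\|\sC\D_\la v\|^2+\la\int_0^1\Big(\|T(t)\D_\la v\|^2+\|(\Psi\D_\la v)(t)\|^2\Big)dt\le K\|v\|^2 .
\end{equation}
Here $\Psi$ is the extension of $x\mapsto CT(\cdot)x$ to $H$. Both conditions are necessary when $\nu$ is a scalar measure with an atom. In this second part we make no claim about path continuity.

Condition \eqref{E} does not require $B$ to be admissible. If $T$ is analytic and $\sC$ is bounded on $H$, it always holds. If $T$ is a group and $C$ is admissible, it says that $\sqrt\la\,\|\D_\la\|$ and $\|\sC\D_\la\|$ stay bounded as $\la\to+\infty$, and these are elliptic estimates. Informally, the lag turns a control of frequency $\sigma$ into a signal spread over a band of width $\sigma^2$. Such a signal cannot resonate, and it tests the system only at $\la\approx\sigma^2$.

Boundary input delays driven by Markov jump processes were studied in \cite{GQD}, and hyperbolic systems with Markov coefficients and input delay in \cite{ZCYL}. In those works randomness is a disturbance against which a feedback must be robust. To our knowledge, it has not been observed before that a random delay enlarges the class of well-posed systems. Two other lines of work are related in spirit. An irregular modulation of the dispersion can improve the solution theory of dispersive equations \cite{CG}. The stochastic Weiss conjecture, proved for a class of analytic semigroups in \cite{AHN}, treats white noise inputs through resolvents on the real axis. For deterministic $L^2$ inputs, by contrast, even the resolvent bound on a whole half-plane does not imply admissibility \cite{JPP}.

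We use the following notation. The filtration $\F=(\sF_t)_{t\in\R}$ satisfies the usual conditions, and $(W(t))_{t\ge0}$ is a real $\F$-Brownian motion. It need not be independent of $\tau$. The space $L^2_\F$ consists of the square integrable progressive processes, and $C_\F([0,\al];L^2(\Omega;H))$ of the adapted mean-square continuous ones. We regard $\varphi$ as part of $U$, so the data are $\xi\in L^2_{\sF_0}(\Omega;H)$ and $U\in L^2_\F(-\bar r,\al;\sU)$. The choice $\sF_t=\sF_0$ for $t<0$ gives the data of \cite{HL}. We put $R(\la,A)=(\la-A)^{-1}$ and $(T\diamond g)(t)=\int_0^tT(t-s)g(s)\,dW(s)$. The extrapolation space is $H_{-1}$, with extensions $A_{-1}$ and $T_{-1}$. We fix $\om>0$ larger than the growth bound of $T$. Constants implied by $\lesssim$ may depend on the system and on an upper bound for the horizon $\al$.

Section \ref{s2} collects the deterministic tools. Section \ref{s3} contains the main theorem and its proof. Section \ref{s4} applies it to Schr\"odinger and wave systems.

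\section{Background on boundary control systems}\label{s2}

\subsection{Dirichlet operators}
The following facts are standard, see \cite[Chapter 10]{TW}. For $\la\in\rho(A)$ we have $\D_\la\in\cL(\sU,\sZ)$, and $B=(\la-A_{-1})\D_\la\in\cL(\sU,H_{-1})$ does not depend on $\la$. For $x\in H$ and $v\in\sU$, we have $A_{-1}x+Bv\in H$ if and only if $x\in\sZ$ and $Gx=v$. In that case
\begin{equation}\label{dec}
A_mx=A_{-1}x+Bv,\qquad x=R(\la,A)(\la-A_m)x+\D_\la v.
\end{equation}
The resolvent identity gives
\begin{equation}\label{res}
\D_{\la'}=\big(I+(\la-\la')R(\la',A)\big)\D_\la .
\end{equation}
The operator in parentheses commutes with $T$ and is bounded uniformly for $\la'\ge\la\ge\om$. In particular $\|\D_\la\|$, which always means the norm in $\cL(\sU,H)$, is bounded on $[\om,\infty)$.

\begin{remark}\label{build}
Let $A$ be a generator, $\la_0\in\rho(A)$, and let $\D\in\cL(\sU,H)$ satisfy $\D v\notin D(A)$ for $v\neq0$. Give $\sZ=D(A)\oplus\D\sU$ the norm of $D(A)\times\sU$, and put $A_m(x+\D v)=Ax+\la_0\D v$ and $G(x+\D v)=v$. This is a system of the above type with $\D_{\la_0}=\D$. All our examples are understood in this way.
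\end{remark}

\subsection{Outputs and well-posed triples}
Our trajectories will not take values in $\sZ$, so we read $Y=\sC X$ in the sense of distributions in time.

\begin{definition}
An integrable function $x:[0,\al]\to H_{-1}$ has the \emph{output} $y\in L^2(0,\al;\sY)$ if, for every $\psi\in H^2_0(0,\al)$,
\begin{equation}\label{out}
\int_0^\al\psi(t)x(t)\,dt\in\sZ\quad\text{and}\quad \sC\int_0^\al\psi(t)x(t)\,dt=\int_0^\al\psi(t)y(t)\,dt.
\end{equation}
For processes we require \eqref{out} almost surely, for each $\psi$.
\end{definition}

An output is unique if it exists. For $\psi\in H^1(0,\al)$ let $K_\psi(s)x=\int_s^\al\psi(t)T(t-s)x\,dt$. Integration by parts shows that $\|K_\psi(s)\|_{\cL(H,D(A))}\lesssim\|\psi\|_{H^1}$. For $u\in L^2(0,\al;\sU)$ put
\[
\Phi_tu=\int_0^tT_{-1}(t-s)Bu(s)\,ds\in H_{-1}.
\]
Writing $B=(\om-A_{-1})\D_\om$ and integrating by parts, we get for $\psi\in H_0^2(0,\al)$
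\begin{equation}\label{test}
\int_0^\al\psi(t)\Phi_tu\,dt=\int_0^\al\big(\psi(s)+K_{\psi'+\om\psi}(s)\big)\D_\om u(s)\,ds.
\end{equation}
This vector lies in $\sZ$, with norm $\lesssim\|\psi\|_{H^2}\|u\|_{L^2}$. If $\Phi_\al u\in H$ and $t\mapsto\Phi_tu$ has an output $y$, we set
\[
[u]_\al^2=\|\Phi_\al u\|^2+\|y\|^2_{L^2(0,\al;\sY)}.
\]
Otherwise we set $[u]_\al=\infty$.

\begin{lemma}\label{squares}
There are $\ell_n\in L^2(0,\al;\sU)$ such that $[u]_\al^2=\sum_n|\langle u,\ell_n\rangle|^2$ for all $u$.
\end{lemma}

\begin{proof}
By the Gram--Schmidt procedure, choose an orthonormal basis $(x_n)$ of $H$ whose span is a core for $A^*$. Choose likewise a real orthonormal basis $(\psi_i)$ of $L^2(0,\al)$ whose span is a dense subspace of $H_0^2(0,\al)$. Let $(y_j)$ be an orthonormal basis of $\sY$. By the duality between $H_{-1}$ and $D(A^*)$, and by \eqref{test}, the functionals
\[
u\mapsto\langle\Phi_\al u,x_n\rangle,\qquad u\mapsto\Big\langle\sC\int_0^\al\psi_i(t)\Phi_tu\,dt,\,y_j\Big\rangle
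\]
are bounded on $L^2(0,\al;\sU)$. If $[u]_\al<\infty$, Parseval's identity shows that their squared moduli sum to $[u]_\al^2$. Conversely, if that sum is finite, their values are the coefficients of some $x\in H$ and $y\in L^2(0,\al;\sY)$. Density of the two spans gives $\Phi_\al u=x$ and \eqref{out}.
\end{proof}

The operator $C$ is \emph{admissible} if $x\mapsto CT(\cdot)x$ extends to a continuous map $\Psi:H\to L^2_{loc}([0,\infty);\sY)$. We then write $(\Psi_sx)(t)=\one_{\{t\ge s\}}(\Psi x)(t-s)$. By density of $D(A)$,
\begin{equation}\label{impulse}
CK_\psi(s)x=\int_0^\al\psi(t)(\Psi_sx)(t)\,dt,\qquad x\in H.
\end{equation}
Thus $t\mapsto\one_{\{t\ge s\}}T(t-s)x$ has the output $\Psi_sx$. Both sides of \eqref{impulse} are bounded in $x$, uniformly in $s$, so this statement can be integrated against $ds$ or $dW(s)$.

The triple $(A,B,C)$ is \emph{well-posed} if $C$ is admissible and $[u]_\al\lesssim\|u\|_{L^2}$ for every $\al$. This is the usual notion: $B$ and $C$ are admissible and the input-output map is bounded. In that case $u\mapsto\Phi_\cdot u$ is bounded into $C([0,\al];H)$, and the transfer function $\sC\D_\la$ is bounded on $[\om,\infty)$. A well-posed triple is \emph{regular} if $\sC\D_\la$ has a strong limit as $\la\to+\infty$, see \cite{Wei}. In \cite{HL} this limit is taken to be zero. The \emph{Yosida extension} of $C$ is $C_\Lambda x=\lim_{\la\to+\infty}C\la R(\la,A)x$, defined where the limit exists.

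\subsection{The condition on the real axis}
Let $C$ be admissible, and denote the left-hand side of \eqref{E} by $\kappa(\la,v)^2$. On bounded subsets of $[\om,\infty)$ we have $\kappa(\la,v)\lesssim\|v\|$, so \eqref{E} may equally be required for all $\la\ge\om$.

\begin{lemma}\label{compare}
Replacing $\int_0^1$ by $\int_0^\beta$, $\beta>0$, changes $\kappa$ at most by a factor depending on $\beta$. Moreover, for each $b>1$ there is $c_b$ such that $\kappa(\la',v)\le c_b\,\kappa(\la,v)$ whenever $\la,\la'\ge2\om$ and $b^{-1}\le\la'/\la\le b$.
\end{lemma}

\begin{proof}
Put $\mathfrak n(x)^2=\int_0^\infty e^{-2\om t}\big(\|T(t)x\|^2+\|(\Psi x)(t)\|^2\big)dt$. Then $\mathfrak n(x)\lesssim\|x\|$ and $\mathfrak n(T(t)x)\le e^{\om t}\mathfrak n(x)$. The part of the integral over $(\beta,\infty)$ equals $e^{-2\om\beta}\mathfrak n(T(\beta)x)^2$. It is therefore at most a multiple of $\|T(\beta)x\|^2$, and hence of $\int_0^\beta\|T(t)x\|^2dt$. So for every $\beta$ the resulting $\kappa$ is comparable to $\|\sC\D_\la v\|+\sqrt\la\,\mathfrak n(\D_\la v)$.

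The Laplace formula for the resolvent gives
\[
\mathfrak n(R(\la',A)x)\le\frac{\mathfrak n(x)}{\la'-\om},\qquad \|CR(\la',A)x\|\le\frac{\mathfrak n(x)}{\sqrt{2(\la'-\om)}}.
\]
The second assertion now follows from \eqref{res}.
\end{proof}

\section{Well-posedness of stochastic systems with random boundary delay}\label{s3}

Throughout this section $\tau$ is progressive and, for every $\al>0$ and every progressive scalar process $v\ge0$,
\begin{equation}\label{occ}
\E\int_0^\al v(t-\tau(t))\,dt\lesssim\E\int_{-r_1}^\al v(s)\,ds.
\end{equation}
This holds for constant $\tau$. By a change of variables, it also holds if $\tau$ has absolutely continuous paths with $\dot\tau\le c$ for a constant $c<1$. We set
\[
V(s)=\int_{-r}^0d\nu(\theta)U(s+\theta),\qquad u(t)=V(t-\tau(t)).
\]
The convolution $U\mapsto V$ is causal and bounded in $L^2$. By \eqref{occ}, $u$ is a well-defined element of $L^2_\F(0,\al;\sU)$, with $\|u\|_{L^2_\F}\lesssim\|U\|_{L^2_\F}$.

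\begin{definition}
A \emph{mild solution} of \eqref{sys} is a process $X\in C_\F([0,\al];L^2(\Omega;H))$ such that, almost surely for each $t$,
\begin{equation}\label{mild}
X(t)=T(t)\xi+\Phi_tu+(T\diamond MX)(t).
\end{equation}
The system is \emph{well-posed} if, for all $\al$, $\xi$ and $U$, it has a mild solution with an output $Y\in L^2_\F(0,\al;\sY)$, and
\begin{equation}\label{wp}
\sup_{t\le\al}\E\|X(t)\|^2+\E\int_0^\al\|Y\|^2dt\le c(\al)\Big(\E\|\xi\|^2+\E\int_{-\bar r}^\al\|U\|^2dt\Big).
\end{equation}
\end{definition}

Mild solutions are unique by It\^o's isometry and Gronwall's lemma.

\begin{definition}\label{diffusive}
Let $0<r_0<r_1$ and $J=[r_0,r_1]$. Let $a,m\in C^1(J)$ be strictly positive, with $\pi(dy)=m(y)\,dy$ a probability measure. Let $N$ be the self-adjoint operator in $L^2(\pi)$ given by the form $\int_Ja|g'|^2d\pi$ on $H^1(J)$. The lag is \emph{diffusive} if $(\tau(t))_{t\ge-r_0}$ is a continuous $J$-valued Markov process with respect to $\F$, with transition semigroup $e^{-tN}$ and arbitrary initial law.
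\end{definition}

This covers every diffusion reflected at $r_0$ and $r_1$ with a continuous drift and a positive $C^1$ diffusion coefficient. The interval $J$ and the diffusion coefficient may be arbitrarily small.

Let $0=\mu_0<\mu_1\le\cdots$ be the eigenvalues of $N$, with real orthonormal eigenfunctions $e_0=1,e_1,\dots$, and put $\la_k=\mu_k+\om$. For $g=\sum g_ke_k$ with values in any Hilbert space,
\begin{equation}\label{form}
\|g\|^2_{H^1(J)}\asymp\sum_k\la_k\|g_k\|^2,\qquad\|g\|_\infty^2\lesssim\|g\|_{L^2(J)}\|g\|_{H^1(J)}.
\end{equation}
The min-max principle gives $\mu_k\asymp k^2$. Hence the transition density $p_t(y,y')=\sum e^{-\mu_kt}e_k(y)e_k(y')$ relative to $\pi$ is bounded for each $t>0$, and it tends to $1$ uniformly as $t\to\infty$. Conditioning on $\sF_{t-r_0}$ gives
\[
\E\,v(t-\tau(t))\le\|p_{r_0}\|_\infty\,\E\int_Jv(t-y)\,\pi(dy).
\]
So diffusive lags satisfy \eqref{occ}.

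We first remove the multiplicative noise. The estimate used below for the output of a stochastic convolution goes back to \cite[Proposition 2.7]{Lu} and \cite[Proposition 2.13]{LH}.

\begin{proposition}\label{reduce}
The system \eqref{sys} is well-posed if and only if $C$ is admissible and, for all $\al$ and $U$,
\begin{equation}\label{free}
\Phi_\cdot u\in C_\F([0,\al];L^2(\Omega;H)),\qquad\sup_{t\le\al}\E[u]_t^2\lesssim\|U\|^2_{L^2_\F}.
\end{equation}
\end{proposition}

\begin{proof}
For $g\in L^2_\F(0,\al;H)$, the stochastic Fubini theorem gives
\begin{equation}\label{fub}
\int_0^\al\psi(t)(T\diamond g)(t)\,dt=\int_0^\al K_\psi(s)g(s)\,dW(s),
\end{equation}
which is a centred element of $L^2(\Omega;D(A))$. If $C$ is admissible, \eqref{impulse} shows that the output of $T\diamond g$ is the $L^2(0,\al;\sY)$-valued It\^o integral $\int_0^\al\Psi_sg(s)\,dW(s)$. Its second moment is $\lesssim\|g\|^2_{L^2_\F}$.

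Assume that $C$ is admissible and that \eqref{free} holds. Picard iteration solves \eqref{mild}, and Gronwall's lemma bounds $\sup_t\E\|X(t)\|^2$ as in \eqref{wp}. Each of the three terms in \eqref{mild} has an output with the required bound. The restrictions of these outputs to $(0,t)$ are $\sF_t$-measurable, so their sum has a progressive version.

Conversely, let the system be well-posed. Take $U=0$ and $\xi=x\in D(A)$. Taking expectations in \eqref{out} and using \eqref{fub}, we get $\E Y(t)=CT(t)x$ for almost every $t$. By \eqref{wp}, $C$ is admissible. Now take $\xi=0$. Then $\Phi_\cdot u=X-T\diamond MX$, and \eqref{free} follows from \eqref{wp} and the first paragraph. Here the almost sure identities \eqref{out} suffice, because only countably many test functions enter the proof of Lemma \ref{squares}.
\end{proof}

The next result turns \eqref{out} into a pointwise formula. For deterministic well-posed systems this formula is known, see \cite{SW}.

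\begin{proposition}\label{represent}
Suppose that $\sup_{\la\ge\om}\|\sC\D_\la\|<\infty$, and let $X$ be a mild solution with output $Y\in L^2_\F(0,\al;\sY)$. Then for almost every $t$, almost surely, $X(t)-\D_\om u(t)\in D(C_\Lambda)$ and
\begin{equation}\label{rep}
Y(t)=C_\Lambda\big(X(t)-\D_\om u(t)\big)+\sC\D_\om u(t).
\end{equation}
If in addition $\sC\D_\la\to D$ strongly as $\la\to+\infty$, then $X(t)\in D(C_\Lambda)$ and $Y(t)=C_\Lambda X(t)+Du(t)$.
\end{proposition}

\begin{proof}
Let $\Xi(t)=\int_0^tX\,ds$. Integrating \eqref{mild} and using \eqref{dec}, we find that $\Xi\in C([0,\al];L^2(\Omega;\sZ))$ and
\[
A_m\Xi(t)=X(t)-\xi-\int_0^tMX\,dW,\qquad G\Xi(t)=\int_0^tu\,ds.
\]
Then \eqref{out} gives $\sC\Xi(t)=\int_0^tY\,ds$.

Fix $t<\al$. For a process $Z$ and rational $\la\ge\om$ put
\[
Z_\la=\E\Big[\int_t^\al\la e^{-\la(s-t)}Z(s)\,ds\,\Big|\,\sF_t\Big].
\]
Integration by parts in the three identities for $\Xi$ yields $GX_\la=u_\la$, $\sC X_\la=Y_\la$ and
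\[
(\la-A_m)X_\la=\la X(t)-\la e^{-\la(\al-t)}\E[X(\al)\,|\,\sF_t].
\]
By \eqref{dec}, almost surely $Y_\la=C\la R(\la,A)X(t)+\sC\D_\la u_\la+o(1)$ as $\la\to\infty$.

For almost every $t$ we have $u_\la\to u(t)$ and $Y_\la\to Y(t)$ almost surely. This follows from Lebesgue's differentiation theorem and conditional dominated convergence, since the Hardy--Littlewood maximal functions of $\|u\|$ and $\|Y\|$ at $t$ lie in $L^2(\Omega)$ for almost every $t$. As $\sC\D_\la$ is bounded and $CR(\la,A)\to0$ strongly, \eqref{res} gives
\[
\sC\D_\la u_\la=\sC\D_\om u(t)-C\la R(\la,A)\D_\om u(t)+o(1).
\]
This proves \eqref{rep}; the limit along real $\la$ follows by continuity of the resolvent. If $\sC\D_\la\to D$, then \eqref{res} also gives $C_\Lambda\D_\om=\sC\D_\om-D$ on $\sU$, which is the last claim.
\end{proof}

We come to the central computation. Let $\PP_\pi$ be the law of the stationary diffusion in Definition \ref{diffusive}, with expectation $\E_\pi$. For a deterministic $V\in L^2(\R;\sU)$ and an interval $I=[t_0,t_1]\subset[0,\al]$, put
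\[
u_V(t)=\one_I(t)V(t-\tau(t)),\qquad f_k(t)=\int_JV(t-y)e_k(y)\,\pi(dy).
\]
For admissible $C$, let $|x|_\beta^2=\|T(\beta)x\|^2+\|\Psi x\|^2_{L^2(0,\beta;\sY)}$ and
\[
Q(V)^2=\sum_{k\ge0}\int_I\Big(\|\sC\D_{\la_k}f_k(s)\|^2+2\mu_k\,|\D_{\la_k}f_k(s)|^2_{\al-s}\Big)ds.
\]
The following lemma needs no hypothesis on $B$.

\begin{lemma}\label{variance}
If $C$ is admissible, then, with values in $[0,\infty]$,
\[
\big(\E_\pi[u_V]_\al^2\big)^{1/2}\le Q(V)+c\|V\|_{L^2},\qquad Q(V)\le\big(\E_\pi[u_V]_\al^2\big)^{1/2}+c\|V\|_{L^2}.
\]
The constant $c$ is independent of $V$ and $I$, and is uniform for bounded $\al$.
\end{lemma}

\begin{proof}
\emph{Step 1: the coefficients.} We claim that $f_k\in H^1(\R;\sU)$ and
\begin{equation}\label{coef}
\sup_t\sum_k\|f_k(t)\|^2+\sum_k\la_k^{-1}\|f_k'\|^2_{L^2(I)}\lesssim\|V\|^2_{L^2}.
\end{equation}
The first term is bounded by Parseval's identity. Since $f_k=V*(\one_Je_km)$,
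\[
f_k'(t)=V(t-r_0)(e_km)(r_0)-V(t-r_1)(e_km)(r_1)+\int_JV(t-y)(e_km)'(y)\,dy.
\]
For a finite sequence $(v_k)$ in $\sU$, \eqref{form} therefore gives
\[
\Big|\sum_k\langle f_k'(t),v_k\rangle\Big|\lesssim\big(\|V(t-r_0)\|+\|V(t-r_1)\|+\|V\|_{L^2}\big)\Big(\sum_k\la_k\|v_k\|^2\Big)^{1/2}.
\]
Duality and integration over $I$ prove \eqref{coef}.

\emph{Step 2: reduction to deterministic inputs.} Let $\ell\in L^2(0,\al;\sU)$ and $F_k(t)=\langle f_k(t),\ell(t)\rangle$. Stationarity and the expansion of $p_t$ give
\[
\E_\pi|\langle u_V,\ell\rangle|^2=\sum_k\int_I\int_Ie^{-\mu_k|t-t'|}F_k(t)\overline{F_k(t')}\,dt\,dt'.
\]
For $t,t'\in I$ and $\mu\ge0$,
\[
e^{-\mu|t-t'|}=e^{-\mu(t_1-t)}e^{-\mu(t_1-t')}+2\mu\int_{t\vee t'}^{t_1}e^{-\mu(s-t)}e^{-\mu(s-t')}\,ds.
\]
This is the familiar factorization of the Ornstein--Uhlenbeck covariance, taken backwards in time. For $s\in I$ set $h_{k,s}(t)=\one_{[t_0,s]}(t)e^{-\mu_k(s-t)}f_k(t)$. Then
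\begin{equation}\label{scalar}
\E_\pi|\langle u_V,\ell\rangle|^2=\sum_k\Big(|\langle h_{k,t_1},\ell\rangle|^2+2\mu_k\int_I|\langle h_{k,s},\ell\rangle|^2ds\Big).
\end{equation}
By Lemma \ref{squares} and Tonelli's theorem,
\begin{equation}\label{vector}
\E_\pi[u_V]_\al^2=\sum_k\Big([h_{k,t_1}]_\al^2+2\mu_k\int_I[h_{k,s}]_\al^2\,ds\Big).
\end{equation}

\emph{Step 3: the response to $h_{k,s}$.} Let $g_k=f_k'-\om f_k$. Since $B=(\mu_k+\om-A_{-1})\D_{\la_k}$, integration by parts gives, for $t\in I$,
\[
w_k(t):=\int_{t_0}^te^{-\mu_k(t-t')}T_{-1}(t-t')Bf_k(t')\,dt'=\D_{\la_k}f_k(t)-\rho_k(t),
\]
where
\[
\rho_k(t)=e^{-\mu_k(t-t_0)}T(t-t_0)\D_{\la_k}f_k(t_0)+\int_{t_0}^te^{-\mu_k(t-t')}T(t-t')\D_{\la_k}g_k(t')\,dt'.
\]
Define $\tilde\rho_k$ by the same formula with each expression $T(\cdot)x$ replaced by $(\Psi x)(\cdot)$, and put $y_k=\sC\D_{\la_k}f_k-\tilde\rho_k$.

The state $\Phi_th_{k,s}$ is zero for $t<t_0$, equals $e^{-\mu_k(s-t)}w_k(t)$ on $[t_0,s]$, and equals $T(t-s)w_k(s)$ for $t>s$. Thus for all $t\ge t_0$,
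\begin{align*}
\Phi_th_{k,s}={}&\D_{\la_k}h_{k,s}(t)-e^{-\mu_k(s-t_0)}T(t-t_0)\D_{\la_k}f_k(t_0)+\one_{\{t>s\}}T(t-s)\D_{\la_k}f_k(s)\\
&-\int_{t_0}^{t\wedge s}e^{-\mu_k(s-t')}T(t-t')\D_{\la_k}g_k(t')\,dt'.
\end{align*}
The first term lies in $L^2(0,\al;\sZ)$, and \eqref{impulse} applies to the others. So this trajectory has an output on $(0,\al)$. On the three intervals it equals $0$, $e^{-\mu_k(s-t)}y_k(t)$ and $(\Psi_sw_k(s))(t)$ respectively. Hence
\[
[h_{k,s}]_\al^2=\int_{t_0}^se^{-2\mu_k(s-t)}\|y_k(t)\|^2dt+|w_k(s)|^2_{\al-s}.
\]
We insert this in \eqref{vector} and use $e^{-2\mu(t_1-t)}+2\mu\int_t^{t_1}e^{-2\mu(s-t)}ds=1$. The result is the identity
\begin{equation}\label{identity}
\E_\pi[u_V]_\al^2=\sum_k\Big(\|y_k\|^2_{L^2(I)}+|w_k(t_1)|^2_{\al-t_1}+2\mu_k\int_I|w_k(s)|^2_{\al-s}\,ds\Big).
\end{equation}

\emph{Step 4: the remainders.} Let
\[
\varepsilon_k^2=\|f_k(t_0)\|^2+\|f_k(t_1)\|^2+\la_k^{-1}\|g_k\|^2_{L^2(I)}.
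\]
Then $\sum\varepsilon_k^2\lesssim\|V\|^2_{L^2}$ by \eqref{coef}. We have $\|\D_{\la_k}\|\lesssim1$ and $\int_0^\al e^{-\mu_kt}dt\le e^{\om\al}/\la_k$. The Cauchy--Schwarz inequality gives $\|w_k(t_1)\|\lesssim\varepsilon_k$, and Young's inequality gives $\sqrt{\mu_k}\,\|\rho_k\|_{L^2(I)}\lesssim\varepsilon_k$. The Cauchy--Schwarz inequality in $t'$, followed by Fubini's theorem and admissibility of $C$, gives $\|\tilde\rho_k\|_{L^2(I)}\lesssim\varepsilon_k$.

The right-hand side of \eqref{identity} becomes $Q(V)^2$ when $\rho_k$, $\tilde\rho_k$ and the middle term are deleted. Since $|x|_\beta\lesssim\|x\|$ for $\beta\le\al$, the triangle inequality completes the proof.
\end{proof}

\begin{proposition}\label{stationary}
Suppose that $C$ is admissible and that \eqref{E} holds. Then $\E_\pi[u_V]_t^2\lesssim\|V\|^2_{L^2}$ for $t\le\al$, and $t\mapsto\Phi_tu_V$ is continuous from $[0,\al]$ to $L^2(\PP_\pi;H)$.
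\end{proposition}

\begin{proof}
For the estimate we may take $t=\al$, after replacing $I$ by $I\cap[0,t]$. By Lemma \ref{variance} it suffices to bound $Q(V)$. By \eqref{E}, Lemma \ref{compare} and \eqref{coef}, the terms of $Q(V)^2$ containing $\sC$ or $\Psi$ are $\lesssim\sum_k\|f_k\|^2_{L^2(I)}\lesssim\|V\|_{L^2}^2$. It remains to bound
\[
S^2=\sum_k\mu_k\int_I\|T(\al-s)\D_{\la_k}f_k(s)\|^2ds.
\]
Condition \eqref{E} does not apply directly, because $f_k(s)$ varies with $s$. We use two dyadic decompositions.

For $j\ge0$, let $P_j$ be the projection in $L^2(\pi;H)$ onto the modes with $4^j\om\le\la_k<4^{j+1}\om$, and let $E_j(t)=2^jT(t)\D_{4^j\om}$. By \eqref{res}, \eqref{E} and Lemma \ref{compare},
\begin{equation}\label{blocks}
S^2\lesssim\sum_j\int_I\big\|P_j\big[E_j(\al-s)V(s-\cdot)\big]\big\|^2ds,\qquad\int_0^\al\|E_j(t)v\|^2dt\lesssim\|v\|^2.
\end{equation}
Write $V=\sum_{l\ge0}V_l$, where the Fourier transform of $V_l$ is supported in $\Delta_l$, with $\Delta_0=\{|\sigma|<1\}$ and $\Delta_l=\{2^{l-1}\le|\sigma|<2^l\}$. We claim that every $F\in L^2(\R;H)$ with Fourier support in $\Delta_l$ satisfies
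\begin{equation}\label{almost}
\|P_j(F|_J)\|\lesssim2^{-|j-l|/2}\|F\|_{L^2(\R;H)}.
\end{equation}
If $j\ge l$, then \eqref{form} gives $\|P_jF\|\lesssim2^{-j}\|F\|_{H^1}\lesssim2^{l-j}\|F\|_{L^2}$. If $j<l$, then $F$ has a primitive $F^\sharp$ with $\|F^\sharp\|_{L^2}\lesssim2^{-l}\|F\|_{L^2}$ and $\|F^\sharp\|_\infty\lesssim2^{-l/2}\|F\|_{L^2}$. A unit vector $g$ in the range of $P_j$ has $\|g\|_{H^1}\lesssim2^j$ and $\|g\|_\infty\lesssim2^{j/2}$. Integration by parts gives
\[
\Big|\int_J\langle F,g\rangle m\,dy\Big|\lesssim\big(2^{(j-l)/2}+2^{j-l}\big)\|F\|_{L^2},
\]
and \eqref{almost} follows.

Apply \eqref{almost} to $F(y)=E_j(\al-s)V_l(s-y)$. Its squared norm is $\int_\R\|E_j(\al-s)V_l(y)\|^2dy$, in which the argument of $V_l$ no longer depends on $s$. Minkowski's inequality, \eqref{blocks} and Young's inequality for sequences now give
\[
S^2\lesssim\sum_j\Big(\sum_l2^{-|j-l|/2}\|V_l\|_{L^2}\Big)^2\lesssim\|V\|_{L^2}^2.
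\]

By this estimate and density, it suffices to prove continuity for $V=\chi v$ with $\chi\in C_c^\infty(\R)$ and $v\in\sU$. Then $f_k=\chi_kv$ with scalar $\chi_k$, and \eqref{form} gives
\[
\sup_s\sum_k\la_k\big(|\chi_k(s)|^2+|\chi_k'(s)|^2\big)\lesssim\|\chi\|^2_{H^2}.
\]
For integers $n\ge\om$ let $\Pi_nx=x-nR(n,A)x$. By \eqref{res}, $\|\Pi_n\D_{\la_k}v\|\lesssim\|\Pi_n\D_\om v\|$. The formula for $w_k$ therefore yields
\[
\|\Pi_nw_k(s)\|\lesssim\|\Pi_n\D_\om v\|\big(|\chi_k(s)|+|\chi_k(t_0)|+\|\chi_k\|_{H^1(I)}\big).
\]
For $t>t_0$, apply \eqref{scalar} on $I\cap[0,t]$ to the coordinates of $\Pi_n\Phi_t$ in the basis of $H$ from Lemma \ref{squares}. Summing, we obtain
\begin{align*}
\E_\pi\|\Pi_n\Phi_tu_V\|^2&\lesssim\sum_k\Big(\|\Pi_nw_k(t\wedge t_1)\|^2+\mu_k\|\Pi_nw_k\|^2_{L^2(I)}\Big)\\
&\lesssim\|\chi\|_{H^2}^2\|\Pi_n\D_\om v\|^2.
\end{align*}
This tends to zero uniformly in $t$. Hence $\Phi_tu_V$ is a uniform limit of the mean-square continuous processes $nR(n,A)\Phi_tu_V=\int_0^tT(t-s)\,n\D_nu_V(s)\,ds$.
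\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\tau$ satisfy \eqref{occ}.
\begin{enumerate}
\item[(a)] If the triple $(A,B,C)$ is well-posed, then \eqref{sys} is well-posed. Moreover, $X$ has a continuous modification, and \eqref{wp} holds with $\E\sup_{t\le\al}\|X(t)\|^2$ in place of $\sup_{t\le\al}\E\|X(t)\|^2$.

Conversely, if $\tau$ is a deterministic constant, $\nu$ is a scalar Dirac mass and \eqref{sys} is well-posed, then the triple is well-posed.
\item[(b)] Let $\tau$ be diffusive. If $C$ is admissible and \eqref{E} holds, then \eqref{sys} is well-posed.

Conversely, if $\nu$ is a scalar measure with at least one atom and \eqref{sys} is well-posed, then $C$ is admissible and \eqref{E} holds.
\end{enumerate}
Under the sufficient conditions of either part, the output is given by \eqref{rep}.
\end{theorem}

\begin{proof}
\emph{Part (a).} For a well-posed triple, \eqref{free} follows from the deterministic estimates applied pathwise. So Proposition \ref{reduce} gives well-posedness. In the converse, every deterministic $u\in L^2(0,\al;\sU)$ comes from a shift $U$ with the same norm, and Proposition \ref{reduce} applies again.

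For the maximal estimate we use a truncation argument of Lenglart type \cite{Len}. The process $z(t)=T(t)\xi+\Phi_tu$ is continuous and adapted. With $\zeta=\sup_{t\le\al}\|z(t)\|$, the moment $\E\zeta^2$ is bounded by the right-hand side of \eqref{wp}. For $b>0$ let $z^b=z\min\{1,b/\|z\|\}$, and let $X^b$ solve $X^b=z^b+T\diamond MX^b$.

The factorization method \cite[Proposition 7.3]{DZ} shows that $T\diamond g$ has a continuous modification with $\E\sup_{t\le\al}\|(T\diamond g)(t)\|^4\lesssim\E\int_0^\al\|g\|^4dt$ whenever the right-hand side is finite. By Picard iteration and Gronwall's lemma, $X^b$ is continuous and $\E\sup\|X^b\|^4\lesssim\E(\zeta\wedge b)^4$.

Let $\vartheta=\inf\{t\le\al:\|z(t)\|>b\}$, with $\inf\emptyset=\infty$. By the local property of the It\^o integral, $d(t)=\E\one_{\{t<\vartheta\}}\|X(t)-X^b(t)\|^2$ satisfies $d(t)\lesssim\int_0^td(s)\,ds$. So $d=0$, and $X(t)=X^b(t)$ almost surely on $\{\zeta\le b\}$. Hence $X$ has a continuous modification, and
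\[
\PP\Big(\sup_{t\le\al}\|X(t)\|>b\Big)\le\PP(\zeta>b)+c\,b^{-4}\,\E(\zeta\wedge b)^4.
\]
Integration against $2b\,db$ gives $\E\sup\|X\|^2\le(1+2c)\E\zeta^2$.

\emph{Part (b), sufficiency.} We verify \eqref{free}. Put $\delta=r_0/2$ and split $[0,\al]$ into finitely many intervals $I=[t_0,t_1]$ of length at most $\delta$. By the triangle inequality it suffices to treat each $\one_Iu$.

For $t\in I$ we have $t-\tau(t)\le t_0-\delta$. Thus $\one_Iu$ involves only $V^I=\one_{[t_0-r_1,t_0-\delta]}V$, which is $\sF_{t_0-\delta}$-measurable. Given $\sF_{t_0-\delta}$, the law of $\tau|_I$ has density at most $\|p_\delta\|_\infty$ with respect to $\PP_\pi$. So every measurable functional $\Lambda\ge0$ on $L^2(0,\al;\sU)$ satisfies
\[
\E\,\Lambda(\one_Iu)\le\|p_\delta\|_\infty\,\E\Big[\big(\E_\pi\Lambda(u_{\tilde V})\big)\big|_{\tilde V=V^I}\Big].
\]
Taking $\Lambda=[\,\cdot\,]_t^2$ and using Proposition \ref{stationary} gives the estimate in \eqref{free}. Next take $\Lambda=\|(\Phi_t-\Phi_{t'})\,\cdot\,\|^2$. By the same proposition, the inner expectation is $\lesssim\|V^I\|_{L^2}^2$ and tends to zero as $t'\to t$. Dominated convergence gives mean-square continuity.

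\emph{Part (b), necessity.} By Proposition \ref{reduce}, $C$ is admissible and \eqref{free} holds. Choose $t_0>0$ with $p_{t_0+r_0}\ge1/2$, and put $\al=t_0+\bar r+2$ and $I=[t_0,\al]$. The law of $\tau|_I$ then dominates $\frac12\PP_\pi$.

For $\sigma\ge1$ and $v\in\sU$, take the deterministic control $U(s)=\one_{\{s\ge t_0\}}e^{i\sigma s}v$, and extend the corresponding $V$ by zero outside $(-r_1,\al)$. Then $u$ vanishes before $t_0$, so $u=u_V$. By \eqref{free} and Lemma \ref{variance},
\begin{equation}\label{Qbound}
Q(V)\lesssim\|v\|\qquad\text{uniformly in }\sigma.
\end{equation}
For $s\in[\al-2,\al]$ we have $f_k(s)=e^{i\sigma s}\hat\nu(\sigma)c_kv$, where
\[
\hat\nu(\sigma)=\int_{-r}^0e^{i\sigma\theta}d\nu(\theta),\qquad c_k=\int_Je^{-i\sigma y}e_k(y)\,\pi(dy).
\]
Also $\int_0^2|x|_\beta^2\,d\beta\ge\int_0^1(\|T(t)x\|^2+\|(\Psi x)(t)\|^2)\,dt$, and $2\mu_k\ge\la_k$ when $\la_k\ge2\om$. Therefore
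\begin{equation}\label{Qlower}
Q(V)^2\ge|\hat\nu(\sigma)|^2\sum_{\la_k\ge2\om}|c_k|^2\kappa(\la_k,v)^2.
\end{equation}

We now locate the mass of $(c_k)$. We have $\sum|c_k|^2=1$, and $\sum\la_k|c_k|^2\lesssim\sigma^2$ by \eqref{form}. Integration by parts gives $|\int_Je^{-i\sigma y}g\,d\pi|\lesssim\sigma^{-1}\|g\|_{H^1}$, so $\sum_{\la_k\le L}|c_k|^2\lesssim L/\sigma^2$ for every $L>0$. Hence there is $b>1$, independent of $\sigma$, with
\begin{equation}\label{mass}
\sum_{\sigma^2/b\le\la_k\le b\sigma^2}|c_k|^2\ge\tfrac12.
\end{equation}

By Wiener's lemma, $L^{-1}\int_L^{2L}|\hat\nu|^2d\sigma\to\sum_\theta|\nu(\{\theta\})|^2>0$ as $L\to\infty$. So there is $c>0$ such that, for every large $\la$, some $\sigma\in[\sqrt\la,2\sqrt\la]$ has $|\hat\nu(\sigma)|\ge c$. For this $\sigma$, every $\la_k$ in \eqref{mass} exceeds $2\om$ and is comparable to $\la$. Lemma \ref{compare} and \eqref{Qbound}--\eqref{mass} give $\kappa(\la,v)\lesssim Q(V)\lesssim\|v\|$, which is \eqref{E}.

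Finally, under either set of sufficient conditions $\sC\D_\la$ is bounded on $[\om,\infty)$, so Proposition \ref{represent} applies.
\end{proof}

\begin{remark}
For $\tau=0$, part (a) contains the conclusions of \cite[Theorem 3.3]{HL} about $X$ and $Y$. If only $B$ is admissible, apply it with $\sC=0$. If the triple is regular with limit zero, Proposition \ref{represent} gives $Y=C_\Lambda X$. The norm of $\varphi$, which appears in the proof in \cite{HL} but not in the estimate stated there, is included in \eqref{wp}.

The maximal estimate in (a) holds for every $C_0$-semigroup because the integrand is $MX$. For general square integrable integrands it is false \cite{VW}.
\end{remark}

\begin{corollary}\label{cor}
Let $\tau$ be diffusive.
\begin{enumerate}
\item[(i)] The system \eqref{sys} is well-posed if $C$ is admissible and
\begin{equation}\label{elliptic}
\sup_{\la\ge\om}\big(\sqrt\la\,\|\D_\la\|+\|\sC\D_\la\|\big)<\infty.
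\end{equation}
The converse holds if $T$ is a group and $\nu$ is a scalar measure with an atom.
\item[(ii)] If $T$ is analytic and $\sC$ extends to a bounded operator on $H$, then \eqref{sys} is well-posed.
\end{enumerate}
\end{corollary}

\begin{proof}
For admissible $C$, the integral in \eqref{E} is $\lesssim\|\D_\la v\|^2$. For a group it is also $\gtrsim\|\D_\la v\|^2$. This proves (i).

If $T$ is analytic, the identity $\D_\la=(\om-A)R(\la,A)\D_\om$ gives $\|T(t)\D_\la\|\lesssim\min\{1,(\la t)^{-1}\}$ for $0<t\le1$. So $\la\int_0^1\|T(t)\D_\la\|^2dt\lesssim1$, and \eqref{E} follows when $\sC$ is bounded on $H$.
\end{proof}

\begin{example}
Consider the heat equation on a smooth bounded domain $\sO$ with Dirichlet control. Here $H=L^2(\sO)$, $\sU=L^2(\partial\sO)$, $A$ is the Dirichlet Laplacian and $\D_0$ is the harmonic extension. By Corollary \ref{cor}(ii), the system is well-posed for every diffusive lag, every $\nu$, and all bounded $M$ and $\sC$.

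Already on an interval, $B$ is not admissible. Indeed $\|\D_\la\|\asymp\la^{-1/4}$ there, while admissibility would force $\|\D_\la\|\lesssim\la^{-1/2}$.
\end{example}

\section{Applications: stochastic Schr\"odinger and wave systems}\label{s4}

Let $\sO\subset\R^d$, $d\ge2$, be a bounded domain with smooth boundary and outer normal $\mathbf n$. We use the trace inequality
\begin{equation}\label{trace}
\|f\|^2_{L^2(\partial\sO)}\lesssim\|f\|_{L^2(\sO)}\|f\|_{H^1(\sO)}.
\end{equation}
For brevity we take $\nu=\delta_0$. The well-posedness assertions hold, with the same proofs, for every $\nu$.

\subsection{The Schr\"odinger system}
Let $\Gamma_0\subset\partial\sO$ be nonempty and relatively open, let $\sU=\sY=L^2(\Gamma_0)$, and let $q\in W^{1,\infty}(\sO)$. Consider
\begin{equation}\label{schr}
\begin{cases}
dX=-i\Delta X\,dt+qX\,dW&\text{in }\sO,\\
X(t)=U(t-\tau(t))&\text{on }\Gamma_0,\\
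X(t)=0&\text{on }\partial\sO\setminus\Gamma_0,\\
Y=i\,\partial_{\mathbf n}\Delta^{-1}X&\text{on }\Gamma_0.
\end{cases}
\end{equation}
Let $L=-\Delta$ with Dirichlet conditions. For $0\le s\le1$, let $\mathcal H^{-s}$ be the completion of $L^2(\sO)$ in the norm $\|L^{-s/2}\cdot\|_{L^2}$. Multiplication by $q$ is bounded on $\mathcal H^{-s}$ by interpolation and duality. For fixed delays, this system is treated in \cite{HL} on $\mathcal H^{-1}=H^{-1}(\sO)$.

\begin{proposition}
Let $0\le s\le1$ and $H=\mathcal H^{-s}$. If $\tau$ is diffusive, then \eqref{schr} is well-posed if and only if $s\ge1/2$. If $\tau$ is a deterministic constant and $\Gamma_0=\partial\sO$, then \eqref{schr} is not well-posed for any $s<1$.
\end{proposition}

\begin{proof}
The operator $A=iL$ generates a unitary group. The harmonic extension $\D_0\in\cL(\sU,L^2(\sO))$ satisfies $\langle\D_0v,Lg\rangle=-\langle v,\partial_{\mathbf n}g\rangle_{L^2(\Gamma_0)}$ for $g\in D(L)$. By \eqref{res},
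\[
\D_\la=-iL(\la-iL)^{-1}\D_0 .
\]
So $\D_\la$ is uniformly bounded into $L^2(\sO)$ for $\la>0$. Since $\sC\in\cL(L^2(\sO),\sY)$, the operators $\sC\D_\la$ are uniformly bounded. The operator $C$ is admissible on $H^{-1}(\sO)$ by \cite[Theorem 1.2]{GS}, hence also on $\mathcal H^{-s}$. By Corollary \ref{cor}(i), for diffusive $\tau$ well-posedness is therefore equivalent to
\begin{equation}\label{half}
\|\D_\la v\|_{\mathcal H^{-s}}\lesssim\la^{-1/2}\|v\|,\qquad\la\ge\om.
\end{equation}

Let $\|L^{1/4}\phi\|_{L^2}\le1$ and $g=(\la+iL)^{-1}\phi$. The spectral theorem gives $\|L^{1/2}g\|_{L^2}\lesssim\la^{-3/4}$ and $\|Lg\|_{L^2}\lesssim\la^{-1/4}$. By \eqref{trace} applied to $\nabla g$ and elliptic regularity, $\|\partial_{\mathbf n}g\|^2\lesssim\la^{-1}$. Since $|\langle\D_\la v,\phi\rangle|=|\langle v,\partial_{\mathbf n}g\rangle|$, this proves \eqref{half} for $s=1/2$, and so for $s\ge1/2$.

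Suppose that \eqref{half} holds for some $s<1/2$, and take $0\ne v\in C_c^\infty(\Gamma_0)$. The formula for $\D_\la$ gives $\|\one_{[\la,2\la)}(L)\D_0v\|_{L^2}\lesssim\la^{(s-1)/2}$. Hence $\D_0v\in D(L^\theta)$ for some $\theta>1/4$. Elements of that space have zero trace, which contradicts $v\neq0$.

Finally, let $\Gamma_0=\partial\sO$, and let $L\phi=\gamma\phi$ with $\|\phi\|_{L^2}=1$. Rellich's identity $2\gamma=\int_{\partial\sO}(x\cdot\mathbf n)|\partial_{\mathbf n}\phi|^2$ gives $\|\partial_{\mathbf n}\phi\|\gtrsim\gamma^{1/2}$. The input $u(t)=e^{i\gamma t}\partial_{\mathbf n}\phi/\|\partial_{\mathbf n}\phi\|$ has norm one on $(0,1)$, and
\[
\|\Phi_1u\|_{\mathcal H^{-s}}\ge\gamma^{-s/2}\|\partial_{\mathbf n}\phi\|\gtrsim\gamma^{(1-s)/2}.
\]
So $B$ is not admissible for $s<1$, and the converse in Theorem \ref{main}(a) applies.
\end{proof}

\subsection{The wave system}
Let $H=H^1(\sO)\times L^2(\sO)$, $\sU=\sY=L^2(\partial\sO)$ and $q_1,q_2\in L^\infty(\sO)$. Consider
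\begin{equation}\label{wave}
\begin{cases}
d\dot w=\Delta w\,dt+(q_1w+q_2\dot w)\,dW&\text{in }\sO,\\
\partial_{\mathbf n}w(t)=U(t-\tau(t)),\quad Y(t)=w(t)&\text{on }\partial\sO.
\end{cases}
\end{equation}

\begin{proposition}
If $\tau$ is diffusive, then \eqref{wave} is well-posed on the energy space $H$.
\end{proposition}

\begin{proof}
The noise and observation operators are bounded on $H$. For $\la\ge1$ we have $\D_\la v=(w,\la w)$, where $\Delta w=\la^2w$ and $\partial_{\mathbf n}w=v$. Put $\mathcal E^2=\la^2\|w\|_{L^2}^2+\|\nabla w\|_{L^2}^2$. Green's formula and \eqref{trace} give
\[
\mathcal E^2\le\|v\|\,\|w\|_{L^2(\partial\sO)}\lesssim\la^{-1/2}\|v\|\,\mathcal E .
\]
Thus $\|\D_\la\|\lesssim\la^{-1/2}$, and Corollary \ref{cor}(i) applies.
\end{proof}

\begin{remark}
For a constant lag this conclusion fails in general, because of the known loss of regularity in the Neumann problem \cite{LT}. The failure can be seen directly on the unit disc. Let $j_n$ be the first positive zero of the derivative of the Bessel function $J_n$. The normalized Neumann eigenfunction $\phi_n$ proportional to $J_n(j_n\rho)e^{in\theta}$ satisfies
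\[
\|\phi_n\|^2_{L^2(\partial\sO)}=\frac{2}{1-n^2/j_n^2}\longrightarrow\infty,
\]
since $j_n/n\to1$. The unit input $u(t)=e^{ij_nt}\phi_n/\|\phi_n\|_{L^2(\partial\sO)}$ gives $\|\Phi_1u\|\gtrsim\|\phi_n\|_{L^2(\partial\sO)}$, so $B$ is not admissible. On the disc, \eqref{wave} is therefore ill-posed for every deterministic constant lag and well-posed for every diffusive one, however small its fluctuations.
\end{remark}

\end{document}
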